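# Information Switching in Overfitted Subspace Factor Analysis: Posterior Limits and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian multi-study factor models are routinely fitted with more factors than needed. A surplus study-specific factor can absorb shared variation at no cost in likelihood. We study what the posterior then does in subspace factor analysis (SUFA), with $d$ variables, $n$ observations, and fixed numbers of studies and factors.

When the shared dimension $q$ is correct, the true loading rows are i.i.d. and $\log n\ll d\ll n$, a prior density with i.i.d. rows selects the shared covariance through an explicit Kullback–Leibler minimization, provided the minimum is finite. Every such prior is inconsistent for some truths once all studies are overfitted. So is the Dirichlet–Laplace prior of the existing SUFA theory, at random block-sparse truths.

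For a class of orthogonally invariant priors we obtain a sharp threshold. Let $q$ be correct, $d\log n\ll n$, and the true study-specific loadings generic and of sufficiently small rank. If each of $S$ studies is overfitted with $m\le q$ factors, the posterior is consistent if and only if $Sm\le(S-2)q+S$. At equality it converges at no polynomial rate, and beyond it we count the directions that are lost. In contrast, the unconstrained multi-study model is consistent with all dimensions overfitted, for random dense loadings, regular priors with i.i.d. rows, and $d\to\infty$ with $d\le n^{1-\beta}$.

## 1. Introduction

When several studies measure the same variables, the main target is often the covariance that they have in common. In gene expression analysis, for example, this is the part of a co-expression network that should replicate across platforms. Multi-study factor analysis (MSFA; De Vito et al., 2019, 2021) represents it by shared factors and gives each study additional factors of its own. Chandra, Dunson and Xu (2025) pointed out that variation can move between the two kinds of factors, a problem that they call *information switching*. Their SUFA model confines the study-specific loadings to the span of the shared loadings and limits their total number.

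In practice the numbers of factors are unknown and are replaced by upper bounds. Once every study has a spare factor, part of the shared covariance can be reassigned to all the studies without changing the law of the data. Testing arguments therefore cannot justify overfitting. The outcome depends on how much prior mass surrounds each of the equivalent decompositions. This article computes that mass and obtains four results, all for fixed numbers of studies and factors.

1. **The prior selects the shared covariance (Theorem 1).** Suppose that the shared dimension is correct, the true and prior loading rows are i.i.d., and $\log n\ll d\ll n$. The posterior concentrates on the decompositions whose loadings are closest to the prior in Kullback–Leibler divergence, assuming this divergence is finite. For Gaussian priors this is a penalized version of John's maximal ellipsoid problem.

2. **Sparsity does not prevent switching (Theorem 2).** Take the Dirichlet–Laplace prior in the theory of Chandra et al., and random loadings with disjoint supports of size much larger than $\log(nd)$. One spare factor per study makes the posterior error in the shared covariance diverge.

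3. **A different prior has a sharp threshold (Theorem 3).** Take an orthogonally invariant prior under which the normalized Gram matrix of the loadings does not concentrate. Assume a correct shared dimension $q$, pervasive factors, $d\log n\ll n$, and generic study-specific loadings of small rank. Overfitting with $m\le q$ factors per study is then consistent exactly when $Sm\le(S-2)q+S$. The budget recommended by Chandra et al. is $Sm\le q$, which cannot be met when $S>q$. The sharp budget grows with the number of studies.

4. **The unconstrained model protects itself (Theorem 4).** Overfitted MSFA is consistent for random dense loadings and regular priors with i.i.d. rows, when $d\to\infty$ and $d\le n^{1-\beta}$.

Section 2 describes the model and earlier work. Section 3 states the results for SUFA, Section 4 treats MSFA, and Section 5 discusses what remains open. All proofs are in the Appendix.

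## 2. SUFA with Overspecified Dimensions

Study $s=1,\dots,S$ provides $n_s$ independent observations from $\mathrm N_d(0,\Sigma_s)$. SUFA posits

$$\Sigma_s=\Sigma+\Lambda A_sA_s^\top\Lambda^\top,\qquad \Sigma=\Lambda\Lambda^\top+\Delta .\tag{1}$$

Here $\Lambda$ is $d\times q$ with rows $\lambda_j^\top$, $A_s$ is $q\times q_s$, and $\Delta=\mathrm{diag}(\delta_1^2,\dots,\delta_d^2)$. The shared covariance is $\Sigma$. True values carry a subscript $0$, and we always take $q\ge q_0\ge1$ and $q_s\ge q_{0s}$. As in Chandra et al., the entries of the $A_s$ have i.i.d. $\mathrm N(0,b)$ priors and the $\log\delta_j^2$ have i.i.d. normal priors, all independent of $\Lambda$.

**Related works:** Pati et al. (2014) prove posterior contraction for sparse single-study factor models, and Mauri and Dunson (2026) analyze an overfitted spectral procedure. In both cases the target remains identified under overfitting. Mauri, Anceschi and Dunson (2025) obtain contraction for the shared component of MSFA, using a surrogate posterior with dimensions selected beforehand. Gu, Liao and Cai (2026) and Moran and Krishnan (2026) give identification conditions for related models.

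In regular partially identified models, the posterior stays spread over the identified set (Moon and Schorfheide, 2012). Here it can concentrate, for two reasons.

The first is the accumulated effect of many independent loading priors. Ma and Liu (2020) showed that this effect distorts the scale of the loadings when the number of nonzero entries per column is at least $n$. Under information switching it already matters when that number is much larger than $\log n$.

The second is singularity of the parametrization. The idea that singular prior volumes can remove surplus components is due to Watanabe (2009) and Rousseau and Mengersen (2011). Drton et al. (2025) study the corresponding exponents for a single factor model. Theorem 3 is a threshold of the Rousseau–Mengersen type for multiple studies.

### 2.1 The equivalent shared covariances

Put $\Omega_s=I+A_{0s}A_{0s}^\top$ and $\Sigma(M)=\Lambda_0M\Lambda_0^\top+\Delta_0$, and define the compact set

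$$\mathcal F=\{M\succeq0:\ \Omega_s-M\succeq0,\ \operatorname{rank}(\Omega_s-M)\le q_s\text{ for all }s\}.$$

If $M=TT^\top\in\mathcal F$ with $T$ invertible, choose $A_s$ with $TA_sA_s^\top T^\top=\Omega_s-M$. Then $(\Lambda_0T,\Delta_0,A_1,\dots,A_S)$ reproduces every $\Sigma_{0s}$ and has shared covariance $\Sigma(M)$. The truth is $M=I$. If $q_s>q_{0s}$ for all $s$, then

$$I-cc^\top\in\mathcal F\quad\text{whenever }\|c\|<1.\tag{2}$$

This affects two statements in the arXiv version of Chandra et al. Their Theorem 2 asserts contraction around $\Sigma_0$ under overfitting. Halving one column of $\Lambda_0$, as (2) permits, preserves sparsity and raises each $q_{0s}$ by one. Both truths can satisfy their hypotheses, and the posterior cannot contract around both. Theorem 2 below shows that the difficulty persists when the $A_{0s}$ are generic.

Their Theorem 1, on generic identifiability, fails for $S=2$. Take columns $u$ of $A_{01}$ and $v$ of $A_{02}$. Replacing them by $u\cosh t+v\sinh t$ and $u\sinh t+v\cosh t$ adds the same matrix to both $A_{0s}A_{0s}^\top$. This gives a curve in $\mathcal F$ even when the dimensions are correct.

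## 3. Posterior Limits and Contraction Rates

Let $n=\sum_sn_s\to\infty$ with $\liminf n_s/n>0$. The number of studies and all latent dimensions are fixed, while $d$ may depend on $n$. We write $\|\cdot\|$ for the spectral norm and $\sigma_j$ for the $j$th largest singular value. Errors are measured by

$$\ell_j(\Sigma,\Sigma_0)=\sigma_j\{\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\},\qquad \ell=\ell_1 .$$

The posterior is $\Pi(\cdot\mid\mathcal D)$. The expectation $\mathbb E_0$ averages over the data $\mathcal D$, and over the truth when it is random. The posterior is *consistent* if $\mathbb E_0\Pi\{\ell(\Sigma,\Sigma_0)>\rho\mid\mathcal D\}\to0$ for every $\rho>0$. It *excludes the truth* if this expectation tends to one for some $\rho>0$.

**Data-generating mechanisms:** Each theorem uses some of the following conditions.

- **(C1)** For a constant $K$, $\|\lambda_{0j}\|\le K$ and $K^{-1}\le\delta_{0j}^2\le K$. The rows split into three groups, each with $\sum_j\lambda_{0j}\lambda_{0j}^\top\succeq(d/K)I$.
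- **(C2)** The pairs $(\lambda_{0j},\delta_{0j}^2)$ are i.i.d. from a law $G$ with compact support in $\mathbb R^{q_0}\times(0,\infty)$, and $V=\mathbb E\lambda_{0j}\lambda_{0j}^\top\succ0$.
- **(C3)** The columns of $\Lambda_0$ have uniformly random disjoint supports of size $k=k_n\le d/q_0$. The nonzero entries are i.i.d. and symmetric. Their absolute values have a positive continuous density $g$ on an interval $[c_1,c_2]\subset(0,\infty)$.
- **(C4)** The matrix $A_0=[A_{01},\dots,A_{0S}]$ is either fixed with full column rank, or drawn from a fixed Lebesgue density.

The second option in (C4) allows $\sum_sq_{0s}>q_0$. When $d\to\infty$, (C2) implies (C1) with probability tending to one.

**Specifics of the posited model:**

- **(D1)** $q=q_0$, and the rows of $\Lambda$ are i.i.d. with a fixed Lebesgue density. The prior law of $(\lambda_j,\delta_j^2)$ is denoted by $\pi$.
- **(D2)** $q\ge q_0$, and $\Lambda$ has the Dirichlet–Laplace prior with parameter $\alpha=1/(dq)$ (Bhattacharya et al., 2015). Equivalently, its entries are i.i.d. Laplace variables with independent scales drawn from the gamma law of shape $\alpha$ and rate $1/2$.
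- **(D3)** $q=q_0$ and $\Lambda=UW^{1/2}$, where $U$ is uniform on $\{U^\top U=dI_q\}$ and independent of $W$. Uniformly in $d$, the density of $W$ is bounded above, and bounded below on compact sets of positive definite matrices.

Condition (D1) covers the Dirichlet–Laplace prior with $\alpha=1/2$, which Chandra et al. use in computation. Condition (D2) is the prior of their theory.

For fixed $d>q$, i.i.d. centered Gaussian loadings satisfy (D3). For growing $d$, so do rows that are i.i.d. $\mathrm N(0,\Xi)$ given an inverse-Wishart$(\nu,I)$ matrix $\Xi$. In that case the density of $W$ is $c_d\det(W)^{-(\nu+q+1)/2}\det(I+W^{-1}/d)^{-(d+\nu)/2}$, and $c_d$ has a positive limit. This prior is a matrix version of the parameter expansion of Ghosh and Dunson (2009).

### 3.1 Independent loading priors

For a $q\times q$ matrix $T$, let $G_T$ be the law of $(T^\top\lambda,\delta^2)$ when $(\lambda,\delta^2)\sim G$. Define

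$$J(M)=\min_{TT^\top=M}\mathrm{KL}(G_T\,\|\,\pi),\qquad J^*=\min_{M\in\mathcal F}J(M),$$

and let $\mathcal F^*$ be the set of minimizers in $\mathcal F$.

**Theorem 1 (Posterior limit).** *Assume (C2), (D1), $J^*<\infty$, $\log n=o(d)$ and $d=o(n)$. For any fixed $A_0$ and every $\rho>0$,*

$$\mathbb E_0\,\Pi\Big[\inf_{M\in\mathcal F^*}\ell\{\Sigma,\Sigma(M)\}>\rho\ \Big|\ \mathcal D\Big]\to0 .$$

The posterior learns each $\Sigma_{0s}$ correctly, but it chooses the decomposition by fitting the loadings to their prior. The number of factors that a decomposition uses plays no part, as long as it is within the bounds $q_s$. Using fewer factors gains only a power of $n$, whereas a better fit to the prior gains a factor exponential in $d$.

**Corollary 1 (Gaussian priors).** *In Theorem 1, let the loadings have i.i.d. $\mathrm N(0,\tau^2)$ priors and let $\mathrm{KL}(G\|\pi)<\infty$. Then*

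$$J(M)=\tfrac12\{\tau^{-2}\operatorname{tr}(VM)-\log\det M\}+\mathrm{const}.$$

*(i) The posterior is consistent if*

$$I-\tau^{-2}V=\sum_sH_s\quad\text{for some }H_s\succeq0\text{ with }H_sA_{0s}=0.\tag{3}$$

*(ii) If $q_s\ge q$ for all $s$ and (3) fails, the posterior excludes the truth.*

*(iii) If $q_s>q_{0s}$ for all $s$ and $\|V\|>\tau^2$, the posterior excludes the truth.*

Suppose that all $q_s\ge q$. As $\tau\to\infty$, the selected $M$ converges to the maximizer of $\det M$ subject to $M\preceq\Omega_s$ for all $s$. This is the largest ellipsoid contained in all the latent covariance ellipsoids, and (3) becomes John's (1948) decomposition of the identity.

**Corollary 2 (Every prior in (D1) can fail).** *In Theorem 1, suppose that $q_s>q_{0s}$ for all $s$ and $\mathrm{KL}(G\|\pi)<\infty$. If the first column of $\Lambda_0$ is multiplied by a sufficiently large constant, the posterior excludes the truth for every $A_0$.*

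Such a $G$ always exists: condition $\pi$ on a compact set. The prior (D2) changes with $d$ and needs a separate argument.

**Theorem 2 (Dirichlet–Laplace prior).** *Assume (C3), (D2), $\log(nd)=o(k)$, and $q_s>q_{0s}$ for all $s$. There is $\xi>0$, depending only on $g$, with the following property. Suppose that $\Delta_0$ is independent of $\Lambda_0$ and has density at most $e^{\xi k}$ with respect to its prior. Then, for any fixed $A_0$ and every $K<\infty$,*

$$\mathbb E_0\,\Pi(\|\Sigma-\Sigma_0\|\le K\mid\mathcal D)\to0 .$$

For example, $\Delta_0$ may be drawn from its prior. If $k\asymp d$, it may also be conditioned to have entries in a sufficiently wide compact interval. The sample size may be any power of $d$, and the conclusion holds even if $\sum_sq_s\le q$ and $A_0$ has full column rank. This prior rewards shrinking a column of nonzero loadings, whatever their size, and the spare factors allow it to do so.

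### 3.2 A sharp threshold

Under (D3) the exponential preference disappears and the powers of $n$ decide. Give every study the same number of factors $q_s=m$. Put

$$r=\max_sq_{0s},\qquad \kappa=\frac{S(q+1-m)}2,\qquad \bar q=\min(q,\lfloor\kappa\rfloor),\qquad j^*=q-\bar q .$$

We assume that every study is overfitted and that the true ranks are small:

$$r<m\le q,\qquad 2S(r+1)<(S-2)\,\bar q .\tag{4}$$

This forces $S\ge3$. For $S\ge5$, it holds whenever $r<m$ and $Sm\le q$.

**Theorem 3 (Threshold).** *Assume (C1), (C4), (D3), (4) and $d\log n=o(n)$, with $d$ fixed or growing. Write $\ell_j=\ell_j(\Sigma,\Sigma_0)$.*

*(i) If $Sm<(S-2)q+S$, then for a sufficiently large constant $K$,*

$$\mathbb E_0\,\Pi\big(\ell>K\sqrt{d\log n/n}\ \big|\ \mathcal D\big)\to0 .$$

*If $A_0$ is random, $K$ may depend on it.*

*(ii) If $Sm=(S-2)q+S$, the posterior is consistent, but $\liminf_n\mathbb E_0\Pi(\ell>n^{-\beta}\mid\mathcal D)>0$ for every $\beta>0$.*

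*(iii) If $Sm>(S-2)q+S$, the posterior is inconsistent in exactly $j^*=\lceil q-\kappa\rceil\ge1$ directions:*

$$\lim_{\rho\downarrow0}\limsup_n\mathbb E_0\Pi(\ell_{j^*}\le\rho\mid\mathcal D)=0,\qquad \mathbb E_0\Pi(\ell_{j^*+1}>\rho\mid\mathcal D)\to0\ \text{ for all }\rho>0 .$$

The three cases are $\kappa>q$, $\kappa=q$ and $\kappa<q$. In case (i), $\Sigma$ is not identified, yet it is recovered at the same rate that we obtain for the identified matrices $\Sigma_s$.

As an illustration, take $S=5$, $q=20$ and true study-specific ranks at most 4. Every $m$ from 5 to 12 falls under (i), $m=13$ is critical, and $m=14$ loses three directions. With $S>2q$ studies and $2(r+1)<(1-2/S)q$, case (i) includes $m=q$, which places no restriction on the fitted ranks.

## 4. Comparison with the Unconstrained Model

MSFA posits $\Sigma_s=\Lambda\Lambda^\top+\Phi_s\Phi_s^\top+\Delta_s$, with unrestricted $d\times q_s$ matrices $\Phi_s$. Write $\Gamma=[\Lambda,\Phi_1,\dots,\Phi_S]$.

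**Theorem 4 (Overfitted MSFA).** *Let $S\ge2$, $q\ge q_0$ and $q_s\ge q_{0s}$. Suppose that:*

- *the rows of $\Gamma_0$, together with their $S$ log-variances, are i.i.d. with a bounded, compactly supported density;*
- *under the prior, the rows of $\Gamma$ are i.i.d. with a bounded, continuous, positive density, independently of i.i.d. normal log-variances;*
- *$d\to\infty$ and $d\le n^{1-\beta}$ for some $\beta>0$.*

*Then, for every $\rho>0$,*

$$\mathbb E_0\,\Pi\big(\|\Lambda\Lambda^\top-\Lambda_0\Lambda_0^\top\|>\rho\|\Lambda_0\Lambda_0^\top\|\ \big|\ \mathcal D\big)\to0 .$$

To switch a shared factor in MSFA, a priori unrelated vectors in $\mathbb R^d$ must align, and this costs a factor $n^{-cd}$. In SUFA the study-specific loadings already lie in the shared span, so the cost is only a fixed power of $n$. For the priors considered here, the subspace constraint removes the mechanism that prevents switching. Each model is assessed here on data generated from that model.

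## 5. Discussion

Identifiability at the true dimensions does not decide whether an overfitted posterior is consistent. In SUFA the answer depends on the loading prior. Independent priors can produce a concentrated posterior at the wrong shared covariance, even when every marginal covariance is learned correctly. Under the conditions of Theorem 3, one hierarchical $q\times q$ scale matrix removes the problem and permits many more study-specific factors.

Several cases remain open. Theorems 1 and 3 assume a correct shared dimension, which is the number of factors in any single study and is therefore unaffected by switching. Theorem 3 requires a common $m$ and the rank condition (4). Theorems 1, 2 and 4 concern randomly generated loadings. We have not treated growing latent dimensions or priors with random column scales, such as the multiplicative gamma process.

## Appendix

For matrices, $O(\cdot)$ refers to the spectral norm. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $d$. Let $\Theta$ collect the parameters, and put

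$$\mathcal N(\eta)=\{\Theta:\max_s\ell(\Sigma_s,\Sigma_{0s})\le\eta\}.$$

### A.1 Two preliminary lemmas

The first lemma is a version of the standard remaining-mass argument (Ghosal and van der Vaart, 2017, Chapter 8), arranged to allow a random truth. Let $P$ be the joint law of $(\Theta,\mathcal D)$ under the prior and the model.

**Lemma 1.** *Let $Q\ll P$ be a joint law under which $\mathcal D$ has its true marginal law, and suppose that $Q(\log dQ/dP\le t_n)\to1$.*

*(a) If $e^{t_n}P(\mathcal B_n)\to0$, then $\mathbb E_0\Pi(\mathcal B_n\mid\mathcal D)\to0$.*

*(b) If $d\le t_n=o(n)$ and $t_n\to\infty$, the posterior concentrates on $\mathcal N(K\sqrt{t_n/n})$ for some $K$.*

*Proof.* Let $f$ be the density of the $Q$-law of $\mathcal D$ with respect to its $P$-law. For $x>0$,

$$Q(f>xe^{t_n})\le e^{t_n}P(f>xe^{t_n})+o(1)\le1/x+o(1).$$

Hence $\mathbb E_0\Pi(\mathcal B_n\mid\mathcal D)\le1/x+o(1)+xe^{t_n}P(\mathcal B_n)$, which proves (a).

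For every $\Theta$, the sample covariance satisfies $\ell(\widehat\Sigma_s,\Sigma_s)\le K'\sqrt{t_n/n}$ outside an event of probability at most $2e^{-2t_n}$ (Vershynin, 2012, Corollary 5.35). Apply (a) to these exceptional events, and use the same bound at the truth. ∎

We also use the elementary fact that a log-likelihood ratio with mean at most $x$ under its numerator is $O_P(1+x)$.

**Lemma 2.** *Assume (C1), $q=q_0$ and bounded $A_0$. Let $\Theta\in\mathcal N(\eta)$ with $\eta$ small. Then $\|\Delta-\Delta_0\|\lesssim\eta$. There are $d\times q$ matrices $\widetilde U$ and $L$, depending on $\Theta$ only through $\Delta$ and $\operatorname{col}\Lambda$, such that*

$$\operatorname{col}\widetilde U=\operatorname{col}(\Delta L)=\operatorname{col}\Lambda,\qquad L^\top\widetilde U=L^\top\Lambda_0=I,\qquad \|L\|\lesssim d^{-1/2},\qquad\|\widetilde U-\Lambda_0\|\lesssim\eta .$$

*Writing $\Lambda=\widetilde UT$, we have*

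$$T(I+A_sA_s^\top)T^\top=\Omega_s+O(\eta),\qquad \Sigma_0^{-1/2}\{\Sigma-\Sigma(TT^\top)\}\Sigma_0^{-1/2}=O(\eta).\tag{5}$$

*Proof.* Fix $j$ and take the two groups in (C1) that do not contain it. Let $X$ and $Z$ equal $\Lambda_0/d$ on the respective groups and zero elsewhere. The norms of $\Sigma_{01}^{1/2}X$, $\Sigma_{01}^{1/2}Z$ and $\Sigma_{01}^{1/2}e_j$ are bounded, and $X^\top\Sigma_{01}Z$ has a bounded inverse. Thus $X^\top\Sigma_1Z$ is invertible and $\Lambda$ has rank $q$. Since $X$, $Z$ and $e_j$ have disjoint supports,

$$\delta_j^2=e_j^\top\Sigma_1e_j-e_j^\top\Sigma_1Z(X^\top\Sigma_1Z)^{-1}X^\top\Sigma_1e_j .$$

The same identity holds at the truth, and each factor changes by $O(\eta)$. This proves the first claim.

Let $U$ be a basis of $\operatorname{col}\Lambda$ with $U^\top U=dI$. Put

$$L_1=\Delta^{-1}U(U^\top\Delta^{-1}U)^{-1},\qquad R=I-UL_1^\top,\qquad F=L_1^\top\Lambda_0,\qquad\widetilde U=UF .$$

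Then $\|L_1\|\lesssim d^{-1/2}$, $\|R\|\lesssim1$, $R\Lambda=0$ and $R\Lambda_0=\Lambda_0-\widetilde U$. Moreover,

$$R\Lambda_0\Lambda_0^\top R^\top\preceq R\{(1+2\eta)\Delta-\Delta_0\}R^\top=O(\eta).$$

So $F^\top F=\widetilde U^\top\widetilde U/d$ has eigenvalues bounded above and below. Set $L=L_1F^{-\top}$. Since $R\Delta L=0$,

$$R(\Sigma_{01}-\Sigma_1)L=R\Lambda_0\Omega_1+R(\Delta_0-\Delta)L .$$

The left side is $O(\eta)$, because $R\Sigma_{01}^{1/2}$ and $\Sigma_{01}^{1/2}L$ are bounded. Hence $R\Lambda_0=O(\eta)$.

The first part of (5) follows from $L^\top(\Sigma_s-\Sigma_{0s})L=O(\eta)$. The second follows by expanding $\widetilde UTT^\top\widetilde U^\top$ around $\Lambda_0$, using $\|\Sigma_0^{-1/2}\Lambda_0\|\le1$. ∎

### A.2 Proofs for independent priors

**Proof of Theorem 1.** The map $T\mapsto G_T$ is weakly continuous, and $\mathrm{KL}(\cdot\|\pi)$ is lower semicontinuous. Hence the minima are attained and $\mathcal F^*$ is compact. Its elements are positive definite, because $G_T$ is singular with respect to $\pi$ when $T$ is singular.

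Take a minimizer $T^*$ and corresponding matrices $A_s^*$ as in Section 2.1. Define $Q$ as follows. Draw the truth and the data, and set $\Lambda=\Lambda_0T^*$ and $\Delta=\Delta_0$. Independently draw $A$ from its prior conditioned on the ball of radius $1/n$ about $A^*$. Then

$$\log\frac{dQ}{dP}=\sum_j\log\frac{dG_{T^*}}{d\pi}(\lambda_j,\delta_j^2)+O(\log n)+\log\frac{p_{\Lambda,\Delta,A^*}}{p_{\Lambda,\Delta,A}}(\mathcal D).$$

The first term is $dJ^*+o_Q(d)$. The mean of the last is at most the divergence between the laws of the latent factors, which is $O(1/n)$. Lemma 1 therefore applies with $t_n=d(J^*+\xi)$ for every $\xi>0$. In particular, the posterior concentrates on $\mathcal N(\eta)$ with $\eta\asymp\sqrt{d/n}$.

Consider the compact set

$$\mathcal K=\{G_T:TT^\top\in\mathcal F,\ \operatorname{dist}(TT^\top,\mathcal F^*)\ge\rho\}.$$

By lower semicontinuity, there are $\xi>0$ and a closed neighborhood $\mathcal K'$ of $\mathcal K$ on which $\mathrm{KL}(\cdot\|\pi)\ge J^*+2\xi$. Let $\mathcal B$ be the event that the empirical law of the pairs $(\lambda_j,\delta_j^2)$ lies in $\mathcal K'$. Sanov's upper bound for closed sets (Dembo and Zeitouni, 1998, Theorem 6.2.10) gives

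$$\Pi(\mathcal B)\le\exp\{-d(J^*+2\xi)+o(d)\}.$$

By Lemma 1, $\mathcal B$ has vanishing posterior probability.

It remains to relate $\mathcal B$ to the loss. Take any sequence $\Theta\in\mathcal N(\eta)$ whose matrices $T$ in Lemma 2 satisfy $\operatorname{dist}(TT^\top,\mathcal F^*)\ge\rho$. By (5) these matrices are bounded, and every limit point $T_\infty$ has $G_{T_\infty}\in\mathcal K$. Also $\Lambda=\Lambda_0T+O(\eta)$ and $\Delta=\Delta_0+O(\eta)$. So, whenever the true empirical law converges to $G$, the sequence eventually lies in $\mathcal B$. Thus $\operatorname{dist}(TT^\top,\mathcal F^*)\to0$ in posterior probability, and (5) completes the proof. ∎

**Proof of Corollaries 1 and 2.** The formula for $J$ follows by a change of variables. Under (3), every $M\in\mathcal F$ satisfies

$$\langle\nabla J(I),M-I\rangle=\tfrac12\sum_s\operatorname{tr}\{H_s(\Omega_s-M)\}\ge0 .$$

Strict convexity then gives $\mathcal F^*=\{I\}$, proving (i). If all $q_s\ge q$, the problem is convex and $I/2$ is strictly feasible. Condition (3) is its Karush–Kuhn–Tucker condition at $I$, which proves (ii). For (iii), use (2) with $c$ a small multiple of the leading eigenvector of $V$.

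For Corollary 2, let $t>1$ be the multiplier. At the new truth, $J(I)\to\infty$ as $t\to\infty$, since sublevel sets of $\mathrm{KL}(\cdot\|\pi)$ are tight. On the other hand, $M=\mathrm{diag}(t^{-2},1,\dots,1)$ lies in $\mathcal F$ by (2), and $J(M)\le\mathrm{KL}(G\|\pi)$. ∎

**Proof of Theorem 2.** The absolute value of a loading has prior density

$$f_\alpha(x)=\frac1{2^\alpha\Gamma(\alpha)}\int_0^\infty\psi^{\alpha-2}e^{-x/\psi-\psi/2}\,d\psi .$$

As $\alpha\to0$, $f_\alpha/\alpha$ converges locally uniformly on $(0,\infty)$ to a function $\nu$ with

$$x\nu(x)=\int_0^\infty u^{-2}e^{-1/u-xu/2}\,du .$$

This expression is strictly decreasing in $x$, so

$$3\xi:=\int g(x)\log\frac{(x/2)\,\nu(x/2)}{x\,\nu(x)}\,dx>0 .$$

Integrating $f_\alpha$ also gives $\Pi(|\lambda_{jh}|>\epsilon)\lesssim\alpha\log(1/\epsilon)$ for small $\epsilon$. Put

$$N=q_0k,\qquad D=\int g\log(g/\nu),\qquad t_0=ND-\log\Big\{\binom dN(q_0\alpha)^N\Big\}.$$

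*Step 1: the cost of a switched decomposition.* Let $T=\mathrm{diag}(1/2,1,\dots,1)$. Define $\Lambda^*=\Lambda_0T$ and $A_s^*=T^{-1}[A_{0s},\tfrac{\sqrt3}2e_1]$, padded with zeros to the fitted dimensions. These reproduce every $\Sigma_{0s}$.

Let $\epsilon=(nd)^{-2}\exp(-k^{2/3})$, so that $\log(1/\epsilon)=o(k)$. Under $Q$, draw the truth and the data, and put $\Delta=\Delta_0$. Obtain $\Lambda$ from $\Lambda^*$ by replacing its zeros with prior draws conditioned on $[-\epsilon,\epsilon]$. Draw $A$ from its prior conditioned to lie within $\epsilon$ of $A^*$.

Since $dq\alpha=1$, the two conditionings contribute $O\{\log(1/\epsilon)\}$ to $\log dQ/dP$. The bound on the density of $\Delta_0$ and the normal tail give $\log\|\Delta_0^{-1}\|\le k^{2/3}$ with probability tending to one. On that event, the divergence between the true and fitted data laws is $O(nd^2\epsilon^2\|\Delta_0^{-1}\|^2)=o(1)$.

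There are $\binom dNq_0^Ne^{o(k)}$ equally likely support patterns. A true entry of modulus $x$ contributes $\log\{g(x)/f_\alpha(x)\}$, or $\log\{2g(x)/f_\alpha(x/2)\}$ if it is in the first column. The law of $\Delta_0$ contributes at most $\xi k$. By the law of large numbers,

$$\log dQ/dP\le t_0-2\xi k+o_Q(k).\tag{6}$$

*Step 2: the prior mass near typical truths.* Suppose that $\|\Sigma-\Sigma_0\|\le K$. The matrix $\Lambda\Lambda^\top-\Lambda_0\Lambda_0^\top$ has rank at most $2q$. Hence all but $2q$ diagonal entries of $\Delta-\Delta_0$ have modulus at most $K$. After deleting the exceptional rows, $\|\Lambda\Lambda^\top-\Lambda_0\Lambda_0^\top\|\le2K$.

The inequality of Powers and Størmer (1970) implies that, for matrices $X$ and $Y$ of the same size,

$$\min_{H\text{ orthogonal}}\|X-YH\|_F^2\le\operatorname{tr}|XX^\top-YY^\top| .$$

So there is an orthogonal $H$ such that, for any fixed $\beta>0$, all but $O(1)$ rows of $\Lambda$ lie within $\beta$ of the corresponding rows of $[\Lambda_0,0]H$.

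Extend $\varphi=g/\nu$ from $[c_1,c_2]$ to a positive continuous function. For unit vectors $u_1,\dots,u_{q_0}\in\mathbb R^q$, let $\mathcal T$ be the closed $2\beta$-neighborhood of $\{xu_h:c_1\le|x|\le c_2,\ h\le q_0\}$. Let the $u_h$ range over a finite $(\beta/c_2)$-net of the sphere. Define $\mathcal B$ as the event that, for one of these sets $\mathcal T$, some $N'=N-O(1)$ rows lie in $\mathcal T$ and satisfy

$$\sum_j\log\varphi(\|\lambda_j\|)\ge ND-\xi k/2 .$$

For small $\beta$, the law of large numbers shows that $\{\|\Sigma-\Sigma_0\|\le K\}\subset\mathcal B$ with probability tending to one. The event $\mathcal B$ does not depend on the truth.

Divided by $\alpha$, the prior law of a row converges vaguely on $\mathbb R^q\setminus\{0\}$ to the measure that gives each coordinate axis radial density $\nu$. Indeed, two coordinates exceed a fixed level with probability $O(\alpha^2)$. For small $\beta$, the set $\mathcal T$ meets at most $q_0$ axes. Since $\int_{c_1}^{c_2}\varphi\nu=1$, we eventually have

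$$\int_{\mathcal T}\varphi(\|\lambda\|)\,d\Pi(\lambda)\le q_0\alpha\,e^{\xi/(2q_0)} .$$

Apply Markov's inequality to the product over $N'$ rows, and take a union bound over the rows and the net. Replacing $N'$ by $N$ costs a factor $d^{O(1)}$, so

$$\log\Pi(\mathcal B)\le-t_0+\xi k+o(k).$$

Together with (6), this allows us to apply Lemma 1(a). ∎

### A.3 Volume estimates

Assume (4) and put $a=q+1-m$, so that $\kappa=Sa/2$. For a symmetric $q\times q$ matrix $X$, define

$$v_\epsilon(X)=\mathrm{Leb}\{B\in\mathbb R^{q\times m}:\|BB^\top-X\|\le\epsilon\},\qquad x_i(X)=\max\{1,\sigma_i(X)/\epsilon\}.$$

Constants in this section do not depend on $\epsilon$ or $X$.

**Lemma 3.** *We have $v_\epsilon(X)\lesssim\epsilon^{qm/2}\prod_ix_i(X)^{-a/2}$. The reverse inequality holds if $X\succeq0$ has rank at most $m$.*

*Proof.* By scaling, take $\epsilon=1$. If the set is nonempty, $X$ is within distance one of a positive semidefinite matrix of rank at most $m$. By rotation and equivalence of norms, it suffices to treat such a matrix of the form $\mathrm{diag}(y_1\ge\dots\ge y_q)$. For each fixed $\theta>0$, we show that

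$$\{b_1,\dots,b_q\in\mathbb R^m:\ |b_i^\top b_h-y_i1_{i=h}|\le\theta\text{ for all }i,h\}$$

has volume of order $\prod_i\max(1,y_i)^{-a/2}$.

Let $l\le m$ be the number of $y_i$ exceeding a large constant $K$, and choose the $b_i$ in order. Put $l'=\min(i-1,l)$. The Gram matrix of $b_1,\dots,b_{l'}$ is within a factor two of $\mathrm{diag}(y_1,\dots,y_{l'})$. The constraints against these vectors confine the projection of $b_i$ on their span to a parallelepiped. Its volume is of order $\prod_{h\le l'}y_h^{-1/2}$, and its points have squared length $O(\theta^2/K)$.

For $i\le l$, the orthogonal component lies in a spherical shell of $\mathbb R^{m-i+1}$, whose volume is of order $y_i^{(m-i-1)/2}$.

For $i>l$, the orthogonal components must be bounded. Conversely, all remaining constraints hold when these components lie in small fixed balls about vectors of $\mathbb R^{m-l}$ with Gram matrix $\mathrm{diag}(y_{l+1},\dots,y_q)$. They therefore contribute a factor of order one.

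For $i\le l$, the total exponent of $y_i$ is $(m-i-1)/2-(q-i)/2=-a/2$. ∎

The next lemma shows how adding one generic rank-one matrix shifts the singular values by one position. It requires no sign condition on $X$.

**Lemma 4.** *Let $w_1\ge\dots\ge w_q=w_{q+1}=0$ with $w_j\le(q-j)/2$ for $j\le q$, and let $z\sim\mathrm N_q(0,I)$. Then*

$$\mathbb E\prod_ix_i(X+zz^\top)^{-w_i}\lesssim\epsilon^{w_1}\prod_ix_i(X)^{-w_{i+1}} .$$

*Proof.* Take $X$ diagonal, with entries in decreasing order of modulus. Put

$$\phi_j(X)=\prod_{i\le j}x_i(X)=\max_{0\le l\le j}\prod_{i\le l}\frac{\sigma_i(X)}\epsilon .$$

For $l<j\le h<h'$, consider the minor of $X+zz^\top$ with rows $\{1,\dots,l,h\}$ and columns $\{1,\dots,l,h'\}$. Subtracting multiples of its last row shows that its modulus is $|z_hz_{h'}|\prod_{i\le l}\sigma_i(X)$. A minor is at most the product of the corresponding number of leading singular values. Hence, for $j<q$,

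$$\phi_j(X+zz^\top)\ge\epsilon^{-1}\zeta_j\,\phi_{j-1}(X),\qquad \zeta_j=\max_{j\le h<h'}\bar z_h\bar z_{h'},\quad \bar z_h=\min(1,|z_h|).$$

Raise this inequality to the power $-(w_j-w_{j+1})$ and multiply over $j$. It remains to bound $\mathbb E\prod_{j<q}\zeta_j^{-(w_j-w_{j+1})}$.

The numbers $y_j=-\log\zeta_j$ are nondecreasing. With $y_0=0$,

$$\sum_{j<q}(w_j-w_{j+1})y_j=\sum_{j<q}w_j(y_j-y_{j-1})\le\tfrac12\sum_{j<q}y_j .$$

Finally, $\zeta_j\ge\bar z_j\,\bar z_{j+1}^{1-1/q}\,\bar z_q^{1/q}$. Therefore $\prod_{j<q}\zeta_j^{-1/2}\le\prod_h\bar z_h^{-1+1/(2q)}$, which is integrable. ∎

Fix $c_0\ge1$. For a set $\mathcal C$ of symmetric matrices, define

$$Z_\epsilon(\mathcal C)=\int_{\mathcal C\cap\{\|C\|\le c_0\}}\prod_sv_\epsilon(C+A_{0s}A_{0s}^\top)\,dC .$$

Let $\iota=1$ if $\kappa$ is an integer not exceeding $q$, and $\iota=0$ otherwise.

**Lemma 5.** *There is an exponent $\gamma$ such that the following hold with $\omega=\epsilon^\gamma\log^\iota(e/\epsilon)$.*

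*(a) For bounded $A_0$ and small $\epsilon$, $Z_\epsilon\{\|C\|\le1/2\}\gtrsim\omega$. If $\kappa=q$, then also $Z_\epsilon\{\epsilon^\beta\le\|C\|\le1/2\}\gtrsim\omega$ for each fixed $\beta\in(0,1)$.*

*(b) If $A_0$ has i.i.d. standard normal entries, then for $\epsilon,\rho\in(0,1]$,*

$$\mathbb EZ_\epsilon(\mathrm{all})\lesssim\omega,\qquad \mathbb EZ_\epsilon\{\sigma_{j^*}(C)\le\rho\}\lesssim\omega\max(\rho,\epsilon)^{1/4}\quad(\text{if }j^*\ge1),$$

$$\mathbb EZ_\epsilon\{\sigma_{j^*+1}(C)>\rho\}\lesssim\begin{cases}\omega\,(\epsilon/\rho)^{1/4},&\iota=0,\\ \omega\,\log(e/\rho)/\log(e/\epsilon),&\iota=1.\end{cases}$$

*The same bounds hold without expectations for a fixed $A_0$ of full column rank and $\epsilon\le1/2$.*

*Proof.* Define

$$h(t)=\tfrac S2\min\{a,(t-r-1)_+\},\qquad E_j=\sum_{t=q-j+1}^q\{h(t)-t\},\qquad E_0=0 .$$

Put $\gamma_0=q(q+1)/2+\sum_s(qm+aq_{0s})/2$ and $\gamma=\gamma_0+E_{j^*}$.

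*Step 1: the exponents.* We claim that

$$E_j-E_{j^*}\ge\tfrac12\ \text{ for }j\notin\{j^*,j^*+\iota\},\qquad E_{j^*+\iota}=E_{j^*},\qquad j^*+1\le m-r.\tag{7}$$

All the $E_j$ are multiples of $1/2$, so it suffices to prove strict inequalities. By (4), $\frac S2(\bar q-r-1)\ge\bar q+\frac12$.

If $\kappa>q$, this gives $E_1>0$, and $j^*+1=1\le m-r$. If $\kappa\le q$, it gives $h(t)=\kappa$ for $t\ge\bar q$. Thus $E_j$ strictly decreases up to $j^*$, and $E_{j^*+1}-E_{j^*}=\kappa-\bar q$. It also gives $\bar q-r-1\ge a$, and so $j^*+1\le m-r$.

It remains to show that $\sum_{t=t_1}^{\bar q-1}\{h(t)-t\}>0$ for $1\le t_1<\bar q$. On $1\le t<\bar q$, the summand is positive exactly when $t>S(r+1)/(S-2)$. So it is enough to treat $t_1=1$.

Pair $t$ with $\bar q-t$. If either value of $h$ equals $\kappa$, then $h(t)+h(\bar q-t)\ge\bar q$. Otherwise, by (4),

$$h(t)+h(\bar q-t)\ge\tfrac S2(\bar q-2r-2)>\bar q .$$

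For $t=r+2<\bar q$ we have $h(t)=S/2$. The paired sum is then at least $\min\{S/2+\kappa,\frac S2(\bar q-2r-2)\}$, which exceeds $\bar q$. This proves (7).

*Step 2: lower bounds.* Lebesgue measure on symmetric matrices induces a density proportional to $\prod_{i<j}|y_i-y_j|$ on the eigenvalues. Consider the matrices $C$ with $j^*$ eigenvalues in $[1/4,1/2]$, one eigenvalue $y\in[\epsilon,1/8]$, and the rest in $[0,\epsilon/2]$. Their measure is of order $\epsilon^{\bar q(\bar q-1)/2}y^{\bar q-1}dy$.

Let $C'$ be obtained by setting the last group of eigenvalues to zero. By (7), $X_s=C'+A_{0s}A_{0s}^\top$ is positive semidefinite of rank at most $m$. It is bounded, and Weyl's inequality gives $\sigma_{q_{0s}+i}(X_s)\le\sigma_i(C')$. By Lemma 3,

$$v_\epsilon(C+A_{0s}A_{0s}^\top)\ge v_{\epsilon/2}(X_s)\gtrsim\epsilon^{(qm+aq_{0s}+aj^*)/2}(y/\epsilon)^{-a/2}.$$

These matrices therefore contribute at least a constant times

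$$\epsilon^\gamma\int_\epsilon^{1/8}(y/\epsilon)^{\bar q-\kappa}\,\frac{dy}y\gtrsim\omega .$$

Restricting to $y\ge\epsilon^\beta$ gives the second claim in (a).

*Step 3: upper bounds.* Start from Lemma 3 and lower the weights from $a/2$ to $w_i=\frac12\min(a,q-i)$. Apply Lemma 4 once for each column of $A_{0s}$. Since $r<m$, we have $w_i=a/2$ for $i\le r$. By independence of the studies,

$$\mathbb E\prod_sv_\epsilon(C+A_{0s}A_{0s}^\top)\lesssim\epsilon^{\gamma_0-q(q+1)/2}\prod_ix_i(C)^{-h(q-i+1)} .$$

Partition the matrices $C$ according to the integers $k_i=\lfloor\log_2x_i(C)\rfloor$. By the eigenvalue density, a cell has measure at most a constant times $\epsilon^{q(q+1)/2}\prod_i2^{k_i(q-i+1)}$.

Put $k_0=\lceil\log_2(c_0/\epsilon)\rceil$, $k_{q+1}=0$ and $u_j=k_j-k_{j+1}\ge0$. Then $\sum_{j=0}^qu_j=k_0$. Summation by parts bounds the contribution of a cell by a constant times

$$\epsilon^{\gamma_0}2^{-\sum_ju_jE_j}\asymp\epsilon^\gamma\prod_{j=0}^q2^{-u_j(E_j-E_{j^*})}.$$

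The coordinate $u_{j^*}$ is determined by the others. By (7), every other coordinate has a geometric weight with ratio at most $2^{-1/2}$, except $u_{j^*+1}$ when $\iota=1$. That coordinate has at most $k_0+1$ values. This proves the first bound.

The remaining bounds follow from the same sum:

- If $\sigma_{j^*}(C)\le\rho$, then $\sum_{j<j^*}u_j\ge-\log_2\max(\rho,\epsilon)$, and the geometric tail gives the second bound.
- If $\sigma_{j^*+1}(C)>\rho$, then $\sum_{j>j^*}u_j\ge\log_2(\rho/\epsilon)-1$. For $\iota=0$, the geometric tail gives the third bound.
- For $\iota=1$, the same inequality leaves $O\{\log(e/\rho)\}$ values for $u_{j^*}$. We then regard $u_{j^*+1}$ as the determined coordinate.

Finally, let $A_0$ be fixed with full column rank. Every matrix in a small ball about it has the form $HA_0$ with $H$ close to $I$. The substitution $(C,B_s)\mapsto(HCH^\top,HB_s)$ changes volumes, tolerances and singular values by factors of at most two. The ball has positive Gaussian probability, so averaging over it transfers the bounds to $A_0$. ∎

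### A.4 Proof of Theorem 3

We may restrict to $\|A_0\|\le K_0$, since $K_0$ can be chosen so that this event has probability arbitrarily close to one.

*Step 1: localization.* Write $\Lambda_0=U_0W_0^{1/2}$ with $W_0=\Lambda_0^\top\Lambda_0/d$, and condition on the truth. Under $Q$, draw the data from the truth. Independently draw $(U,W,A,\Delta)$ from the prior conditioned to lie within $n^{-3}$ of the true values, with the $A_{0s}$ padded by zeros.

This ball has prior mass at least $e^{-Kd\log n}$; for $U$, this follows from invariance and a covering bound. The divergence between the data laws is $o(1)$ on the ball. By Lemma 1, the posterior concentrates on $\mathcal N(\eta)$ with $\eta\asymp\sqrt{d\log n/n}$.

*Step 2: reduction to dimension $q$.* Call $(U,\Delta)$ admissible if it occurs in some element of $\mathcal N(\eta)$. Condition on an admissible pair, and take $\widetilde U$, $L$ and $T$ from Lemma 2. Put

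$$M=TT^\top,\qquad B_s=TA_s,\qquad C=L^\top(\Sigma_0-\Sigma)L=I-M+L^\top(\Delta_0-\Delta)L .$$

On $\mathcal N(\eta)$, equation (5) and the bound $\|\Sigma_0^{1/2}L\|\lesssim1$ give

$$\sigma_j(C)\lesssim\ell_j\le\sigma_j(C)+O(\eta).\tag{8}$$

Under the model, the vectors $L^\top Y$ and $(I-\widetilde UL^\top)Y$ are independent, and the law of the second depends only on $(U,\Delta)$. The conditional likelihood is therefore that of $L^\top Y\sim\mathrm N_q(0,\Psi_s)$, where $\Psi_s=L^\top\Sigma_sL$. With $\Psi_{0s}=L^\top\Sigma_{0s}L$, we have exactly

$$D_s:=\Psi_s-\Psi_{0s}=B_sB_s^\top-A_{0s}A_{0s}^\top-C .$$

Write the true observations as $Y=\Lambda_0f+e$, so that $L^\top Y=f+L^\top e$. The sample averages of $ff^\top$, $ef^\top$ and $ee^\top$ differ from their means, in Frobenius norm, by $O_P(n^{-1/2})$, $O_P(\sqrt{d/n})$ and $O_P(d/\sqrt n)$. Since $\|L\|\lesssim d^{-1/2}$,

$$\sup_{(U,\Delta)\text{ admissible}}\|L^\top\widehat\Sigma_sL-\Psi_{0s}\|=O_P(\epsilon),\qquad\epsilon=n^{-1/2}.$$

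We work on an event of arbitrarily high probability on which this supremum is at most a constant times $\epsilon$.

*Step 3: the conditional posterior.* Let $\mathcal R$ be the event that $(U,\Delta)$ is admissible and $D:=\max_s\|D_s\|\le1/4$. It contains $\mathcal N(\eta)$ for large $n$. On $\mathcal R$, $\|C\|\le c_0$ for a constant $c_0$, and $M+B_sB_s^\top\succeq I/2$.

Given $M$, the columns of $B_s$ are i.i.d. $\mathrm N(0,bM)$. On $\mathcal R$ their joint density is at most a constant times

$$\det(M)^{-m/2}\exp\{-\operatorname{tr}(M^{-1})/(4b)\},$$

which is bounded. Also $M=F^{-1}WF^{-\top}$, with $F$ well conditioned as in the proof of Lemma 2. By (D3), the conditional prior density of $(C,B_1,\dots,B_S)$ is therefore bounded above on $\mathcal R$. It is bounded below where also $\|C\|\le1/2$.

On $\mathcal R$, the $\Psi_s$ lie in a fixed compact set of positive definite matrices, where the Gaussian divergence is comparable to squared distance. Hence the conditional likelihood, divided by its unconstrained maximum, is $\lesssim\exp(-cD^2/\epsilon^2)$. It is $\gtrsim1$ when $D\le\epsilon$.

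Decomposing according to the dyadic size of $D/\epsilon$ gives

$$\frac{Z_\epsilon(\mathcal C\cap\{\|C\|\le1/2\})}{\bar Z(\mathrm{all})}\lesssim\Pi(C\in\mathcal C\mid\mathcal R,\mathcal D)\lesssim\frac{\bar Z(\mathcal C)}{Z_\epsilon\{\|C\|\le1/2\}},\tag{9}$$

where, for some $c'>0$,

$$\bar Z(\mathcal C)=\sum_{l\ge0:\ 2^l\epsilon\le1/2}e^{-c'4^l}Z_{2^l\epsilon}(\mathcal C).$$

The outer expressions in (9) do not depend on $(U,\Delta)$, which is why that conditioning can be dropped.

*Step 4: conclusion.* Replacing $\epsilon$ by $2^l\epsilon$ multiplies the bounds of Lemma 5(b) by at most $2^{Kl}$. So they also hold for $\bar Z$. Markov's inequality turns them into bounds in probability for Gaussian $A_0$. Absolute continuity extends these to any density in (C4).

Now combine (8), (9) and Lemma 5.

- If $\kappa>q$, then $j^*=\iota=0$. Take $\rho=\eta$. Since $\epsilon/\eta\to0$, we obtain (i).
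- If $\kappa=q$, then $j^*=0$ and $\iota=1$. A fixed $\rho$ gives consistency. The lower bound in (9), applied to $\{\|C\|\ge\epsilon^\beta\}$ with $\beta\in(0,1)$, gives the rest of (ii).
- If $\kappa<q$, the last two bounds of Lemma 5(b) give (iii). ∎

### A.5 Proof of Theorem 4

Let $p$ and $p_0$ be the numbers of columns of $\Gamma$ and $\Gamma_0$, and put $\Gamma_s=[\Lambda,\Phi_s]$. With probability tending to one, all singular values of $\Gamma_0$ are of order $\sqrt d$.

*Step 1: localization.* Under $Q$, use the true loadings and variances. Draw the surplus loadings uniformly from $[-\epsilon,\epsilon]$, where $\epsilon=(nd)^{-1/4}$. The divergence between the data laws is $O\{n(d\epsilon^2)^2\}=O(d)$. Lemma 1 applies with

$$t_n=d(p-p_0)\log(1/\epsilon)+d\log\log n .$$

So the posterior concentrates on $\mathcal N(\eta)$ with $\eta\asymp\sqrt{d\log n/n}$.

*Step 2: switching forces a small singular value.* On $\mathcal N(\eta)$, the rows of $\Gamma$ are bounded, because the diagonals of the $\Sigma_s$ are. For $x$ orthogonal to the columns of both $\Gamma_s$ and $\Gamma_{0s}$,

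$$|x^\top(\Delta_s-\Delta_{0s})x|\le\eta\,x^\top\Delta_{0s}x .$$

By a dimension count, all but $4p$ diagonal entries of $\Delta_s-\Delta_{0s}$ are $O(\eta)$. Delete the exceptional rows for all $s$. This changes the error in $\Lambda\Lambda^\top$ by $O(\sqrt d)$. On the remaining rows,

$$\Gamma_s\Gamma_s^\top=\Gamma_{0s}\Gamma_{0s}^\top+E_s,\qquad\Sigma_{0s}^{-1/2}E_s\Sigma_{0s}^{-1/2}=O(\eta).$$

The columns of $\Gamma_s$ are thus within $O(\sqrt\eta)$ of $\operatorname{col}\Gamma_{0s}$. It follows that $\sigma_j(\Gamma)\lesssim\sqrt\eta$ for $j>p_0$. Using studies 1 and 2, it also follows that $\Lambda=\Lambda_0T+O(\sqrt\eta)$ for a bounded $T$.

Put $L_s=\Gamma_{0s}(\Gamma_{0s}^\top\Gamma_{0s})^{-1}$. Split $E_sL_s$ along $\operatorname{col}\Gamma_{0s}$ and its orthogonal complement to get

$$\Gamma_s\Gamma_s^\top L_s=\Gamma_{0s}(I+L_s^\top E_sL_s)+O(\eta),\qquad L_s^\top E_sL_s=O(\eta).$$

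Let $X_s$ be the first $q_0$ columns of $\Gamma_s^\top L_s(I+L_s^\top E_sL_s)^{-1}$. Then $\Gamma_sX_s=\Lambda_0+O(\eta)$, so $\Gamma_1X_1-\Gamma_2X_2=O(\eta)$.

In this combination of the columns of $\Gamma$, the coefficient of $\Phi_1$ is $\Phi_1^\top L+O(\eta)$, where $L$ consists of the first $q_0$ columns of $L_1$. Hence either

$$\sigma_p(\Gamma)\lesssim\eta^{3/4}\qquad\text{or}\qquad\|\Phi_1^\top L\|\le\eta^{1/4}.$$

In the second case,

$$\Lambda\Lambda^\top L=\Gamma_1\Gamma_1^\top L-\Phi_1\Phi_1^\top L=\Lambda_0+o(\sqrt d).$$

Since $\Lambda_0^\top L=I$, this gives $TT^\top=I+o(1)$, which is the desired conclusion.

*Step 3: the first case is negligible.* It implies the following event $\mathcal B$, which does not involve the truth. The rows of $\Gamma$ are bounded, and after deleting at most $4Sp$ of them, $\sigma_j(\Gamma)\lesssim\sqrt\eta$ for $j>p_0$ and $\sigma_p(\Gamma)\lesssim\eta^{3/4}$.

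There are $n^{O(1)}$ choices for the deleted rows and for an $n^{-2}$-approximation to the right singular vectors. Given these choices, the rotated columns lie in Euclidean balls with the stated radii, or of radius $O(\sqrt d)$. A ball of radius $x$ in dimension $d'=d-O(1)$ has volume at most $(Kx/\sqrt d)^{d'}$. Since the prior density is bounded,

$$\Pi(\mathcal B)\le n^{O(1)}K^d(\eta/d)^{d(p-p_0)/2}\,\eta^{d/4}.$$

Now $\sqrt{\eta/d}\asymp\epsilon(\log n)^{1/4}$, and $\eta\le n^{-\beta/3}$ for large $n$. As $d\to\infty$,

$$e^{t_n}\Pi(\mathcal B)\le n^{O(1)}(\log n)^{O(d)}n^{-\beta d/12}\to0 .$$

Lemma 1(a) completes the proof. ∎
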